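# A Change-of-Variables Analysis of Langevin Dynamics on Rough Empirical Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Langevin dynamics on an empirical risk whose losses are bounded but possibly discontinuous. With $n$ examples in dimension $d$, comparison with the population risk in the supremum norm limits the inverse temperature to about $\sqrt{n/d}$. We prove that if each loss depends on the parameter through a few random linear features, then the roughness can be removed by a change of variables. A nearly isometric map carries the empirical Gibbs measure to the Gibbs measure of a function whose *derivatives* are close to those of the slightly blurred population risk. This holds for Lipschitz population risks of any shape, up to inverse temperature nearly $\sqrt{nd}$, and further under a variance condition. It follows that stochastic gradient Langevin dynamics (SGLD) finds approximate local minima of a smooth population risk from a number of examples nearly linear in $d$. We also determine, up to logarithms, the worst-case temperature at which mixing turns from fast to exponentially slow. Finally, SGLD on the zero-one loss learns halfspaces under Massart noise from the optimal $\widetilde O(d/\epsilon)$ examples.

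## 1 Introduction

An empirical risk $f$ can be far more rugged than the population risk $F$ that it estimates. Under the zero-one loss, for example, it is piecewise constant. Zhang, Liang and Charikar [1] showed that Langevin dynamics at inverse temperature $\xi$ ignores this ruggedness as long as

$$\xi\,\|f-F\|_\infty=O(1). \tag{1}$$

Under (1), the densities $e^{-\xi f}$ and $e^{-\xi F}$ agree up to a constant factor. So do their restricted Cheeger constants, which control hitting times.

Condition (1) is expensive in high dimension. Thermal noise costs about $d/\xi$ in risk, so we need $\xi\ge d$. The uniform sampling error is about $\sqrt{d/n}$. Together these force $n\ge d^3$, whereas $n\approx d$ examples suffice statistically.

Later work has a similar limitation. Jin, Liu, Ge and Jordan [2] find $\epsilon$-approximate local minima of $F$ when $\|f-F\|_\infty=O(\epsilon^{3/2}/d)$. This again means $n\ge d^3$, and they prove it nearly optimal for polynomial-query algorithms that know only that $f$ is close to $F$. The sampling guarantees for non-smooth criteria in [3, 4] require the log-density to be uniformly close to a quadratic on its bulk. For smooth losses, Mei, Bai and Montanari [5] show that $n\approx d\log d$ examples make gradients and Hessians converge. The zero-one loss has no useful gradients, so their result does not apply.

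This leaves a basic question. When the sampling error is much larger than the temperature, does it create traps for Langevin dynamics?

**Contributions.** We show that it does not, for losses of the form $\Lambda_z(A_zx)$. Here $A_z$ is a random matrix with few rows, and the bounded link $\Lambda_z$ needs no continuity. Theorem 1 constructs a map that nearly preserves distances and sends the empirical Gibbs measure *exactly* to the Gibbs measure of a smooth function $\widehat F$. The gradient of $\widehat F$ is uniformly close to a local average of $\nabla F$. If $F$ is smooth, the same holds for the Hessian. Thus uniform convergence of derivatives holds for discontinuous losses, after a change of coordinates.

Even with no variance condition, the theorem allows $\xi$ to be nearly $d$ times larger than (1) does. Equivalently, it saves a factor of nearly $d^2$ in sample size. It assumes nothing about the number or shape of the wells of $F$, so it also applies when mixing is impossible and only hitting is at stake. We draw three consequences.

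- SGLD finds approximate local minima of a smooth population risk with $\widetilde O(d)\,\mathrm{poly}(1/\epsilon)$ examples (Theorem 2).
- For smooth risks, the temperature range is optimal up to logarithms. Within it, a single-well population risk gives fast mixing. Just beyond it, mixing can be exponentially slow (Theorem 3).
- Under constant Massart noise, SGLD on the zero-one loss needs $\widetilde O(d/\epsilon)$ examples, compared with $\widetilde O(d^4/\epsilon^4)$ in [1] (Theorem 4).

**Techniques.** Our map is a heat-flow transport, a construction of Kim and Milman [6]. Its distortion is controlled by the Hessians of the blurred log-densities, as in the multiscale criterion of Bauerschmidt and Bodineau [7]. Existing estimates for Lipschitz or Hölder perturbations [8, 9] require the perturbation to have small norm, which fails here. The function $\widehat F$ is known in machine learning as a local entropy [10].

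The new step concerns the product of the $n$ factors $e^{-\xi\ell(\cdot;z_i)/n}$. We show that its Gaussian blur barely changes when each factor is separately stripped of its high frequencies. We replace one factor at a time, in the spirit of Lindeberg's argument and the cavity method [11]. Each example has a direction along which all the other examples vary slowly, and a contour shift in that direction shows that its high frequencies integrate to almost zero. After each round of replacements the log-density is again a sum of independent terms, so ordinary concentration bounds apply at the next scale.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The vector $Z$ is standard Gaussian, and $P_tg(x)=\mathbb E\,g(x+\sqrt tZ)$. The probability measure with density proportional to $e^{-U}$ is $\mu_U$. The Poincaré constant of $\mu$ is the least $C_P$ such that $\mathrm{Var}_\mu(g)\le C_P\int|\nabla g|^2d\mu$ for all $g$. The Fisher information is $I(\nu\|\mu)=4\int|\nabla\sqrt{d\nu/d\mu}|^2d\mu$. The letters $C,c$ denote positive absolute constants.

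## 2 Algorithm and main results

Let $z_1,\dots,z_n$ be i.i.d. examples, with $n\ge3$. Let $\ell$ be a loss with values in $[0,1]$, and let $R$ be a regularizer that confines the parameter $x\in\mathbb R^d$. Define

$$f=\frac1n\sum_{i=1}^n\ell(\cdot;z_i)+R,\qquad \tilde f=\frac1n\sum_{i=1}^nP_{\sigma^2}\ell(\cdot;z_i)+R,\qquad F=\mathbb E\,\ell(\cdot;z)+R.$$

As in [1], the algorithm runs on $\tilde f$ so that gradients exist. Throughout, $0<\sigma\le n^{-2}$. Such a small $\sigma$ leaves the ruggedness of $f$ in place, and it enters our sample bounds only through $\log(1/\sigma)$.

### 2.1 The SGLD algorithm

> **Algorithm 1.** The hyperparameters are $(\xi,\sigma,h,B,k_{\max})$.
>
> 1. Draw $x\sim\mu_{\xi R}$, and draw a stopping time uniformly from $[0,k_{\max}h]$.
> 2. Let $g(x)$ be $\nabla R(x)$ plus the average of $B$ independent copies of $\sigma^{-1}Z\,\ell(x+\sigma Z;z_i)$, with $i$ uniform. Update $x\leftarrow x-h\xi g(x)+\sqrt{2h}\,w$, where $w\sim N(0,I)$.
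> 3. Repeat step 2 until the stepsizes add up to the stopping time, shortening the last step. Output the final point $\hat x$.

The gradient of $\xi\tilde f$ has Lipschitz constant at most $\bar L=\xi(2\sigma^{-2}+\sup\|\nabla^2R\|)$. The initial Kullback–Leibler divergence from $\mu_{\xi\tilde f}$ is at most $\xi$. By [12, Theorem 7], if $h<1/(14\bar L)$, then the law $\nu$ of $\hat x$ satisfies

$$I(\nu\|\mu_{\xi\tilde f})\le\frac{2\xi}{k_{\max}h}+16\bar L^2dh+\frac{8\xi^2d}{B\sigma^2}. \tag{2}$$

We always choose $h,B,k_{\max}$ so that the right-hand side is at most $n^{-3}$. This takes $\mathrm{poly}(n,d,\bar L)$ evaluations of the loss. Inequality (2) says that the algorithm reaches a local equilibrium. Our task is to show that the sample creates no spurious ones.

### 2.2 Assumptions

Fix an integer $m\ge1$, a number $L\ge\max(m,2)$, and exponents $\alpha\in[0,1]$ and $p\in\{1,2\}$.

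**Assumption 1 (index losses).** The loss is $\ell(x;z)=\Lambda_z(A_zx)$, where $A_z\in\mathbb R^{m\times d}$ and $\Lambda_z:\mathbb R^m\to[0,1]$ is measurable.

- For every unit vector $v$, $\mathbb E\exp(|A_zv|^2/L^2)\le2$. With probability at least $1-n^{-4}$, $A_zA_z^\top\succeq(d/L^2)I$.
- The functions $(z,s)\mapsto\Lambda_z(A_zx+s)$, indexed by $x$, form a class of pseudo-dimension at most $Ld$.
- For all $x,x',s$, we have $\mathbb E\big(\Lambda_z(A_zx'+s)-\Lambda_z(A_zx)\big)^2\le L(|x-x'|+|s|)^\alpha$.

The last condition is empty when $\alpha=0$. It holds with $\alpha=1$ for threshold rules whose thresholds have bounded conditional densities. Examples of index losses include the zero-one loss of a multiclass linear classifier or of any Boolean function of $m$ halfspaces. Networks with $m$ threshold or ReLU units and fixed upper layers also have this form.

**Assumption 2 (population risk and regularizer).** Let $G(x,s)=\mathbb E\,\Lambda_z(A_zx+s)$.

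- For every $s$, the function $G(\cdot,s)$ is $L$-Lipschitz. If $p=2$, its gradient and Hessian are also $L$-Lipschitz.
- $R=P_{1/d}R_0$, where $R_0\ge0$, and $R_0,\nabla R_0,\nabla^2R_0$ are $L$-Lipschitz. The function $e^{-R}$ is integrable.

Thus $p=1$ is the Lipschitz case and $p=2$ is the smooth case. The shift $s$ acts as an intercept. Blurring the regularizer makes it analytic.

### 2.3 The change of variables

Define

$$\iota=L\log(n/\sigma),\qquad \xi_*=d\,(n/d)^{p/(2p-\alpha)}.$$

The main cases of $\xi_*$ are shown below. Condition (1), by comparison, allows $\xi\approx\sqrt{n/d}$.

| | Lipschitz $F$ ($p=1$) | Smooth $F$ ($p=2$) |
|---|---|---|
| No variance condition ($\alpha=0$) | $\sqrt{nd}$ | $\sqrt{nd}$ |
| Threshold rules ($\alpha=1$) | $n$ | $d^{1/3}n^{2/3}$ |

**Theorem 1.** *There is an absolute constant $C_0$ for which the following holds under Assumptions 1 and 2. Let $0<\kappa\le1/2$ and $\delta=\kappa\iota^{-C_0}$, and suppose that*

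$$\iota^{C_0}\le d\le\xi\le\delta^3\xi_*. \tag{3}$$

*Put $\rho=(\delta d/\xi)^{1/p}$, $t_*=\rho^2/d$ and $\widehat F=-\xi^{-1}\log P_{t_*}e^{-\xi\tilde f}$. With probability at least $1-n^{-2}$, there is a $C^1$ diffeomorphism $T$ of $\mathbb R^d$ such that:*

1. *$T$ pushes $\mu_{\xi\tilde f}$ forward to $\mu_{\xi\widehat F}$.*
2. *$T$ and $T^{-1}$ are $(1+\kappa)$-Lipschitz, and $|T(x)-x|\le\kappa\rho^{2-p}$ for all $x$.*
3. *$\sup_x\|\nabla^k(\widehat F-P_{t_*}F)(x)\|\le\kappa$ for $1\le k\le p$.*

The function $P_{t_*}F$ averages $F$ over distances of order $\rho$. All dependence on $m$ is polynomial, so $m$ may grow as a small power of $d$. The theorem can absorb much larger errors than (1) because a $(1+\kappa)$-Lipschitz map can change volumes by a factor $(1+\kappa)^d$.

**Proof sketch.** Filter every factor so that it varies only at scales above $r$. Concentration bounds the Hessian of the resulting log-density by about $\delta d/r^2$. The frequencies removed in passing from $r$ to $2r$ have size at least about $\sqrt d/r$. The square of this frequency far exceeds the Hessian bound, so a contour shift makes their contribution negligible. We repeat up to scale $\rho$. This bounds the Hessian of $-\log P_te^{-\xi\tilde f}$ by about $\delta/t$, and integrating the bound controls the heat-flow map. Appendix A has the full proof.

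### 2.4 Stability of the restricted Cheeger constant

Let $A_h$ be the $h$-neighborhood of a set $A$. The restricted Cheeger constant of [1] is

$$\mathcal C_U(V)=\liminf_{h\searrow0}\ \inf_{A\subset V}\frac{\mu_U(A_h)-\mu_U(A)}{h\,\mu_U(A)}.$$

**Corollary 1.** *On the event of Theorem 1, for every set $V$, the constants $\mathcal C_{\xi\tilde f}(V)$ and $\mathcal C_{\xi\widehat F}(T(V))$ agree within a factor $1+\kappa$. The Poincaré constants of the two measures agree within a factor $(1+\kappa)^2$. So do $I(\nu\|\mu_{\xi\tilde f})$ and $I(T_\#\nu\|\mu_{\xi\widehat F})$, for every $\nu$.*

*Proof.* We have $T(A)_{h/(1+\kappa)}\subset T(A_h)\subset T(A)_{(1+\kappa)h}$, which gives the first claim. The others follow from the chain rule. ∎

Bounded pseudo-dimension alone cannot give such a result. Take $2^d$ disjoint balls of radius $1/(L\xi)$. Let each example assign an independent fair bit to each ball, and let the loss be that bit on the ball and $1/2$ elsewhere. The population loss is constant and the pseudo-dimension is at most $d$. For $n\ge Cd$, however, some ball typically has empirical depth $c\sqrt{d/n}$. Its dilation by $1+1/d$ then has surface-to-mass ratio at most $CLd\xi\,e^{-c\xi\sqrt{d/n}}$ under $\mu_{\xi f}$. So (1) is essentially necessary for general losses, and the gain comes from the index structure.

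## 3 Applications to empirical risk minimization

In this section $p=2$. Following [1], call $x$ an $\epsilon$-approximate local minimum if $|\nabla F(x)|<\epsilon$ and $\nabla^2F(x)\succeq-\sqrt\epsilon I$. Write $\mathcal U_\epsilon$ for the set of such points.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon<1$. If $d\ge\iota^{C_0}$ and $n\ge\iota^Cd/\epsilon^{10}$, then SGLD with a suitable $\xi=\Theta(L^4d/\epsilon^2)$ returns a point of $\mathcal U_\epsilon$ with probability at least $0.9$.*

This covers $\alpha=0$. Compared with the $d^3/\epsilon^3$ that follows from [2], the power of $d$ falls from three to one. The power of $1/\epsilon$ is worse, and we have not optimized it.

We next show that $\xi_*$ is the true threshold. Say that $F$ has a *single well* if $\mathcal U_{1/L}$ lies in a convex set on which $\nabla^2F\succeq I/L$. Strict saddle points are allowed elsewhere.

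**Theorem 3.**

*(a) Suppose that Assumptions 1 and 2 hold, that $F$ has a single well, and that $d\ge\iota^{C_0}$. Let $\iota^Cd\le\xi\le\iota^{-C}\xi_*$. With probability at least $1-2/n$, the measure $\mu_{\xi\tilde f}$ has Poincaré constant at most $CL/\xi$, and the output law of SGLD is within $1/n$ of it in total variation. If $\alpha>0$ and $\sigma=n^{-2-12/\alpha}$, the output law is also within $2/n$ of the unsmoothed measure $\mu_{\xi f}$.*

*(b) For every $\alpha\in[0,1]$, $n\ge Cd$ and $d\ge C\log n$, there is a single-well problem satisfying both assumptions with $m=1$ and $L\le C$ that has the following property. With probability at least $0.9$, the Poincaré constant of $\mu_{\xi\tilde f}$ is at least $e^d/n$ for all $\xi\ge C\xi_*$.*

The Poincaré constant is the relaxation time of the Langevin diffusion. Part (b) concerns that diffusion in the worst case over the class; it is not a lower bound for all algorithms. For $\alpha=1$, the thermal radius $\sqrt{d/\xi_*}$ equals $(d/n)^{1/3}$. Up to logarithms, this is the rate known for the exact minimizer of the zero-one loss in Manski's binary choice model [13].

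**Proof sketch.** By Corollary 1 we may work with $\widehat F$. Two integrations by parts show that every local equilibrium of $\widehat F$ concentrates on $\mathcal U_\epsilon$. This gives Theorem 2 and, with convexity inside the well, Theorem 3(a). For part (b), we construct an oscillating loss with two deep points separated by a high spherical shell. See Appendices B and C.

## 4 Learning halfspaces under Massart noise

Let the feature vector $(b,a)\in\mathbb R\times\mathbb R^d$ be standard Gaussian. Only its direction matters, so this includes the uniform distribution on the sphere. Given the features, the label $y$ equals $\mathrm{sign}(b+\langle a,x^*\rangle)$ with probability at least $(1+q)/2$. Subject to this bound, the noise is adversarial. We use the loss

$$\ell(x;z)=\mathbf 1\{y(b+\langle a,x\rangle)\le0\}.$$

Assume that $|x^*|\le D$, where $D\ge1$. One can always arrange $D=O(1/q)$ by aligning the first axis with the average of $y(b,a)$ over $O(d/q^2)$ extra examples. Indeed, $\mathbb E[y(b,a)]$ has norm at most one, and its component along the target is at least $q\sqrt{2/\pi}$. Let $R_0$ be a smooth convex radial function that vanishes for $|x|\le D+2$ and has slope one for $|x|\ge D+3$.

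**Theorem 4.** *Let $\gamma=q/D^2$ and $0<\epsilon<1$. Suppose that*

$$d\ge\log^C(n/\sigma)\qquad\text{and}\qquad n\ge\frac{d\,\log^C(n/\sigma)}{\gamma^4\epsilon}.$$

*Then SGLD with a suitable $\xi=\Theta(d/(\gamma\epsilon))$ returns $\hat x$ with $|\hat x-x^*|\le\epsilon$ with probability at least $0.9$. The excess classification error of such a point is at most $\epsilon$.*

The order $d/\epsilon$ is necessary even without noise [14]. Specially designed algorithms already attain it, with better dependence on $q$ [15]. Theorem 4 shows that generic noisy descent on the zero-one loss attains it too. It does not cover the variant in [1] whose noise rate tends to $1/2$ at the decision boundary.

**Proof sketch.** Adversarial noise leaves $F$ merely Lipschitz, so we apply Theorem 1 with $p=\alpha=1$. The risk increases along rays leaving $x^*$, as observed in [1]. The function $\widehat F$ inherits this property, and a radial vector field then locates every local equilibrium. See Appendix D.

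## 5 Conclusion

For index losses, sampling error that is nearly $d$ times the temperature acts on Langevin dynamics as a small distortion of space and a small change of drift. Three questions remain. Can the logarithmic factors be removed, so that $n$ is proportional to $d$ and $\sigma=0$? Can one allow rough dependence on parameters shared by all examples, such as the upper layers of a threshold network? Does slow mixing above $\xi_*$ occur for the zero-one loss itself?

## A Proof of Theorem 1

We write $a\lesssim b$ when $a\le\iota^Cb$ for an absolute constant $C$ that does not depend on $C_0$. We choose $C_0$ last. Any quantity that is $\lesssim\delta$ or $\lesssim d^{-1/2}$ can therefore be made smaller than any fixed power of $1/\iota$.

Put $N=n/\sigma$, $\eta=\xi/n$ and $\beta=\xi\sqrt{\rho^\alpha/(nd)}$. Condition (3) gives $\rho^{2p-\alpha}\ge d/(n\delta^2)$, and hence

$$d/n\le\rho\le\sqrt\delta,\qquad \delta^3\ge1/n,\qquad \eta\le\beta\le\delta^2,\qquad \xi\rho^p=\delta d. \tag{4}$$

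We use three standard facts.

**(F1)** [16] Suppose that $g\in L^q(\mathbb R)$, with $q\in\{1,\infty\}$, has spectrum in $[-\Omega,\Omega]$. Then $g$ is entire, $\|g'\|_q\le\Omega\|g\|_q$, and $\|g(\cdot+\mathrm i\theta)\|_q\le e^{\Omega|\theta|}\|g\|_q$.

**(F2)** [17] If $\nabla^2V\succeq aI$ on a convex set, then the probability measure proportional to $e^{-V}$ on that set has Poincaré constant at most $1/a$. Its centered one-dimensional projections $Y$ satisfy $\mathbb Ee^{\theta Y}\le e^{\theta^2/(2a)}$.

**(F3)** A $[0,1]$-valued class of pseudo-dimension $D$ has $L^1(Q)$ covering numbers at most $(C/\epsilon)^{CD}$, for every probability measure $Q$ [18]. Next, suppose that a $[-1,1]$-valued class has $L^2(Q)$ covering numbers at most $(N/\epsilon)^D$ for every $Q$, and second moments at most $s$. Then, with probability at least $1-e^{-u}$, its centered sums over a fixed number $i\le n$ of examples are all at most

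$$C\big(\sqrt{ns(D\log N+u)}+D\log N+u\big)$$

in absolute value. This follows from Talagrand's inequality and the expectation bound in [19].

### A.1 Filtered models

Fix two even real Schwartz functions. The first, $g$, is a probability density with spectrum in $[-1,1]$. The second, $h$, has spectrum in $[-2,2]$ and satisfies $\hat h=1$ on $[-1,1]$. Let $g_\Omega(s)=\Omega g(\Omega s)$ and

$$\varphi=g_\Omega+h-g_\Omega*h.$$

Since $\|h-g_\Omega*h\|_1\le C/\Omega$, we can choose $\Omega=Cm$ so that $\|\varphi\|_1\le1+1/m$. The transform $\hat\varphi$ equals one on $[-1,1]$ and vanishes outside $[-\Omega,\Omega]$. Set $\varphi_r(s)=\varphi(s/r)/r$ and $\Phi_r=\varphi_r^{\otimes m}$.

Let $\tilde\Lambda_z(s)=\mathbb E_Z\Lambda_z(s+\sigma A_zZ)$, and define

$$w_z=e^{-\eta\tilde\Lambda_z},\qquad w_{z,r}=\Phi_r*w_z,\qquad u_{z,r}=-\log w_{z,r}.$$

Consider the complex tube $|\mathrm{Im}\,s|_\infty\le r/(m\Omega)$. By (F1), shifts of $\Phi_r$ within this tube have $L^1$ norm at most $e^2$. Hence $|w_{z,r}-1|\le e^2\eta\le1/2$ there. It follows that $u_{z,r}$ is analytic in the tube, with $\|\nabla^2u_{z,r}\|\lesssim\eta/r^2$.

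Abbreviating the subscript $z_i$ to $i$, put

$$U=\xi\tilde f,\qquad U_r(x)=\sum_{i=1}^nu_{i,r}(A_ix)+\xi R(x),$$

$$G_r(x)=\mathbb E\,(\Phi_r*\tilde\Lambda_z)(A_zx),\qquad F_r=G_r+R.$$

To each scale $r$ we attach a height $\tau_r=20r\log N$ and a time $t_r=L^2\tau_r^2/d$. Let $r_*=\rho/(20\iota)$, so that $t_{r_*}=t_*$. Let $\mathcal R=\{r_*,r_*/2,\dots,r_0\}$, where $r_0$ is the first term below $N^{-5}$.

The proof uses four lemmas, proved in Section A.3.

**Lemma 1 (contour shift).** *Let $\psi$ be real on $\mathbb R$ and analytic on the strip $|\mathrm{Im}\,s|\le\tau_r$, with $|\psi''|\le2/\tau_r^2$ there. Suppose that $e^{-\psi}$ has Gaussian decay on $\mathbb R$. Then*

$$\|(\varphi_r-\varphi_{2r})*e^{-\psi}\|_1\lesssim N^{-10}\|e^{-\psi}\|_1.$$

**Lemma 2 (population).** *For $r\in\mathcal R$ and $1\le k\le p$, uniformly in $x$,*

$$|\nabla G_r|\lesssim1,\qquad\|\nabla^{k+1}G_r\|\lesssim r^{p-2},\qquad\|\nabla^kP_{t_*}(F_{r_*}-F)\|\lesssim1/n.$$

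**Lemma 3 (concentration).** *With probability at least $1-n^{-2}$, both of the following hold.*

*(a) Every $A_iA_i^\top\succeq(d/L^2)I$, and $\|A_jA_i^+\|\lesssim d^{-1/2}$ for all $j\ne i$. Here $A_i^+$ is the pseudoinverse.*

*(b) For all $r\in\mathcal R$, $i\le n$ and $k\in\{1,2\}$,*

$$\sup_x\Big\|\nabla^k\Big(\sum_{j\le i}u_{j,r}(A_jx)-\eta i\,G_r(x)\Big)\Big\|\lesssim\delta^2d/r^k.$$

We work on this event from now on. By (4), $\xi r^{p-2}\le\delta d/r^2$ for $r\le\rho$. Lemmas 2 and 3 therefore give

$$|\nabla U_r|\lesssim\xi+\delta^2d/r,\qquad\|\nabla^2U_r\|\lesssim\delta/t_r. \tag{5}$$

The same Hessian bound holds for the sum of $u_{j,r}(A_jx)$ over any interval of indices.

**Lemma 4 (replacement).** *For all $r\in\mathcal R$, $t\ge t_r$ and $y\in\mathbb R^d$,*

$$\big|\log P_te^{-U}(y)-\log P_te^{-U_r}(y)\big|\le n^{-3}.$$

### A.2 Proof of the theorem

Let $W_t=-\log P_te^{-U}$ and $W_t^r=-\log P_te^{-U_r}$. Given $t\in[t_{r_0},t_*]$, choose $r\in\mathcal R$ with $t_r\le t<4t_r$.

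**Derivatives of the filtered model.** Let $M=\sup\|\nabla^2U_r\|$. By (5), $tM\le1/2$. The measure

$$\pi_y(dx)\propto\exp\big(-U_r(x)-|x-y|^2/(2t)\big)\,dx$$

is therefore $1/(2t)$-strongly log-concave. Differentiating under the integral gives

$$\nabla W_t^r(y)=\mathbb E_{\pi_y}\nabla U_r,\qquad\nabla^2W_t^r(y)=\mathbb E_{\pi_y}\nabla^2U_r-\mathrm{Cov}_{\pi_y}(\nabla U_r). \tag{6}$$

By (F2), the covariance has norm at most $2tM^2$. In particular, $\|\nabla^2W_t^r\|\le2M$.

**Transfer to the original model.** Let $\pi_y'$ be defined like $\pi_y$, with $U$ in place of $U_r$. Put $E=W_t-W_t^r$. For a unit vector $v$, let $Y=\langle v,X-\mathbb E_{\pi_y}X\rangle/\sqrt t$. Completing the square shows that

$$\frac{\mathbb E_{\pi_y'}e^{\theta Y}}{\mathbb E_{\pi_y}e^{\theta Y}}=\exp\big(E(y)-E(y+\theta\sqrt t\,v)\big)=1+O(n^{-3}),$$

where the last step is Lemma 4. The denominator is at most $e^{\theta^2}$ by (F2). Both moment generating functions are thus bounded by $C$ on $[-2,2]$, so their third derivatives are bounded by $C$ on $[-1,1]$. Finite differences with step $1/n$ show that the first two moments of $Y$ under the two measures agree within $C/n$.

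We also have $\nabla W_t=(y-\mathbb E_{\pi_y'}X)/t$ and $\nabla^2W_t=I/t-\mathrm{Cov}_{\pi_y'}(X)/t^2$, and likewise for $W_t^r$. Hence

$$\sqrt t\,|\nabla E|+t\,\|\nabla^2E\|\le C/n\le C\delta^3. \tag{7}$$

Combining (5)–(7), we obtain for $t_{r_0}\le t\le t_*$ that

$$|\nabla W_t|\lesssim\xi+\delta^2\sqrt{d/t},\qquad\|\nabla^2W_t\|\lesssim\delta/t. \tag{8}$$

For $t\le t_{r_0}\lesssim N^{-10}$, apply (6) directly to $U$, whose first two derivatives are $\lesssim N^2$. The first two derivatives of $W_t$ are then $\lesssim N^2$ as well.

**The map.** The density $e^{-W_t}$ solves the heat equation, which we write as

$$\partial_te^{-W_t}+\mathrm{div}\big(\tfrac12\nabla W_t\,e^{-W_t}\big)=0.$$

Let $T$ be the flow of the field $\frac12\nabla W_t$ from time $0$ to time $t_*$. This field is bounded and $C^1$ in space, with bounded derivative. So $T$ is a $C^1$ diffeomorphism, and uniqueness for the continuity equation gives assertion 1.

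By Grönwall's inequality and (8), the logarithms of the Lipschitz constants of $T$ and $T^{-1}$ are at most

$$\int_0^{t_*}\sup\|\nabla^2W_t\|\,dt\lesssim N^{-8}+\delta\log(t_*/t_{r_0})\lesssim\delta.$$

Similarly, $|T(x)-x|\lesssim N^{-8}+\xi t_*+\delta^2\rho\lesssim\delta\rho^{2-p}$. This gives assertion 2.

**Comparison with the population.** Take $t=t_*$, $r=r_*$ and $1\le k\le p$. By (6), (7) and Lemma 3,

$$\|\nabla^kW_{t_*}(y)-\xi\,\mathbb E_{\pi_y}\nabla^kF_r\|\lesssim\delta^2d/\rho^k\le\delta\xi.$$

Drive the Langevin diffusions for $\pi_y$ and $N(y,t_*I)$ by the same Brownian motion. Their difference contracts at rate $1/t_*$, up to the forcing term $\nabla U_r$. The two measures are therefore within 1-Wasserstein distance $t_*\sup|\nabla U_r|\lesssim\delta\rho^{2-p}$.

By Lemma 2, $\nabla^kF_r$ has Lipschitz constant $\lesssim\rho^{p-2}$. Thus

$$\|\mathbb E_{\pi_y}\nabla^kF_r-\nabla^kP_{t_*}F_r(y)\|\lesssim\delta.$$

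The last bound of Lemma 2 now gives assertion 3. ∎

### A.3 Proof of technical lemmas

**Proof of Lemma 1.** Write $\Psi=e^{-\psi}$ and $\tau=\tau_r$. The first-order term of $\psi(s+\mathrm i\theta)$ in $\theta$ is purely imaginary. Taylor's formula therefore gives $|\Psi(s+\mathrm i\theta)|\le e\,\Psi(s)$ for $|\theta|\le\tau$. Shifting the contour,

$$\hat\Psi(\omega)=e^{-\tau\omega}\,\widehat{\Psi(\cdot-\mathrm i\tau)}(\omega).$$

The transform of $\varphi_r-\varphi_{2r}$ vanishes for $|\omega|\le\omega_0:=1/(2r)$. Split this function as $\chi_++\chi_-$, according to the sign of the frequency. Then $\|\chi_\pm\|_1\lesssim1$. Indeed, by scaling we may take $r=1$, and then $\hat\chi_\pm$ has two bounded derivatives and support of length at most $\Omega$.

On the support of $\hat\chi_+$ we have $e^{-\tau\omega}=N^{-10}e^{-\tau|\omega-\omega_0|}$. The last factor is the transform of a modulated Cauchy density, which has $L^1$ norm one. By Young's inequality,

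$$\|\chi_+*\Psi\|_1\le eN^{-10}\|\chi_+\|_1\|\Psi\|_1.$$

The opposite shift handles $\chi_-$. ∎

**Proof of Lemma 2.** We have

$$G_r(x)=\int\Phi_r(s)\,\mathbb E_ZG(x+\sigma Z,-s)\,ds,\qquad\|\Phi_r\|_1\le e.$$

This gives the first bound, and also the second when $p=2$.

For $p=1$, fix a unit vector $v$ and put $H=CL\sqrt{\log N}$. Consider $\theta\mapsto\partial_vG_r(x+\theta v)$, and restrict the expectation defining it to the event $|A_zv|\le H$. Since $r\ge N^{-6}$, the sub-Gaussian tail shows that this changes the function and its derivative by $\lesssim1$. The restricted function is thus $\lesssim1$, and its frequencies are at most $\Omega\sqrt mH/r$. By (F1), its derivative is $\lesssim1/r$.

For the third bound, let $\phi$ be the density of $N(0,\tau_{r_*}^2/2)$. We have $\|\phi-\varphi_{r_0}*\phi\|_1\lesssim r_0/r_*$. Applying Lemma 1 at each intermediate scale gives

$$\|\phi-\varphi_{r_*}*\phi\|_1\lesssim n^{-4}.$$

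Telescoping over coordinates gives the same bound for $\phi^{\otimes m}$ and $\Phi_{r_*}$. Outside an event of probability $n^{-4}$, the law of $\sqrt{t_*/2}\,A_zZ$ given $z$ has $\phi^{\otimes m}$ as a convolution factor. Writing $G=G(\cdot,0)$, we conclude that

$$\|P_{t_*/2}(G_{r_*}-P_{\sigma^2}G)\|_\infty\lesssim n^{-4}.$$

Applying $\nabla^kP_{t_*/2}$ multiplies this bound by at most $C/t_*\le Cn^2$. Finally, comparing the two Gaussians in total variation gives $\|\nabla^k(P_{t_*+\sigma^2}-P_{t_*})G\|\le CL\sqrt d\,\sigma^2/t_*\lesssim n^{-2}$. ∎

**Proof of Lemma 3.** The first part of (a) fails with probability at most $n^{-3}$. When it holds for $i$, the columns of $A_i^+$ have norm at most $L/\sqrt d$. They are independent of $A_j$, so the sub-Gaussian bound and a union bound give the second part.

For (b), fix $r,i,k$ and a vector $v$ in a $1/4$-net of the unit sphere. Define

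$$g_x(z)=r^k\eta^{-1}\,\partial_v^k\big[u_{z,r}(A_zx)\big].$$

*Size and mean.* Let $\omega=\sum_{|J|\le2}r^{|J|}|\partial^J\Phi_r|$, where $J$ ranges over multi-indices. Then $\int\omega\lesssim1$ and $\int|s|^\alpha\omega\lesssim r^\alpha$. Put

$$\Delta(s)=\tilde\Lambda_z(A_zx-s)-\tilde\Lambda_z(A_zx),\qquad Q=\int\Delta^2\omega.$$

We have $Q\lesssim1$. Assumption 1 and Jensen's inequality give $\mathbb EQ\lesssim\rho^\alpha$.

Let $q_J=r^{|J|}\int(\partial^J\Phi_r)\,e^{-\eta\Delta}$. Expanding the exponential shows that $|q_0-1|\lesssim\eta\sqrt Q$ and, for $J\ne0$,

$$|q_J|\lesssim\eta\sqrt Q,\qquad\Big|q_J+\eta r^{|J|}\int(\partial^J\Phi_r)\Delta\Big|\lesssim\eta^2Q.$$

At the point $A_zx$, we have $r\partial_lu_{z,r}=-q_l/q_0$ and $r^2\partial_{ll'}u_{z,r}=-q_{ll'}/q_0+q_lq_{l'}/q_0^2$. Therefore

$$|g_x|\lesssim\sqrt Q\,|A_zv|^k,\qquad\big|g_x-r^k\partial_v^k[(\Phi_r*\tilde\Lambda_z)(A_zx)]\big|\lesssim\eta Q\,|A_zv|^k.$$

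Splitting the expectation at $|A_zv|=H$, with $H$ as in the previous proof, yields

$$|\mathbb Eg_x-r^k\partial_v^kG_r(x)|\lesssim\eta\rho^\alpha. \tag{9}$$

*Large projections.* Let $X_j=|A_jv|^2\mathbf 1\{|A_jv|>H\}$. Then $\mathbb Ee^{X_j/(2L^2)}\le1+1/n$. Hence $\sum_jX_j\lesssim d$ with probability at least $1-N^{-10d}$, and $\sum_j\mathbb EX_j\lesssim1$. The terms with $|A_jv|>H$ therefore contribute $\lesssim d$ to the centered sum of $g_x$, uniformly in $x$.

*Small projections.* The functions $g_x\mathbf 1\{|A_zv|\le H\}$ are $\lesssim1$ and have second moments $\lesssim\rho^\alpha$. The difference between two of them is

$$\lesssim\int\big|\tilde\Lambda_z(A_zx-s)-\tilde\Lambda_z(A_zx'-s)\big|\,\omega(s)\,ds.$$

Average this over any law of $z$. The result is $\lesssim$ the $L^1$ distance between two members of the class in Assumption 1, where the shift is $\sigma A_zZ-s$ and $s$ has density proportional to $\omega$. After normalizing the functions, (F3) thus applies with $D\lesssim d$. With probability at least $1-N^{-10d}$, their centered sums are $\lesssim\sqrt{nd\rho^\alpha}+d$, uniformly in $x$.

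Adding these bounds to (9), the directional derivative in (b) is

$$\lesssim\eta r^{-k}\big(\sqrt{nd\rho^\alpha}+d+n\eta\rho^\alpha\big)=r^{-k}d\,(\beta+\eta+\beta^2)\lesssim\delta^2d/r^k.$$

Take a union bound over $r,i,k$ and the at most $9^d$ net points. Passing from the net to the sphere costs a factor of two. ∎

**Proof of Lemma 4.** By Lemma 3(a), each $\tilde\Lambda_i$ is $(L/\sigma)$-Lipschitz. Hence $\|U-U_{r_0}\|_\infty\lesssim nr_0/\sigma\le N^{-4}$.

We pass from a scale $r$ to $2r$ by changing one factor at a time. There are at most $Cn\log N$ such changes in all. It suffices to show that, for $t\ge t_r$, each one changes the blurred density by a relative amount $\lesssim N^{-10}$.

When factor $i$ is changed, the rest of the integrand is $e^{-V}$, where

$$V(x)=\sum_{j<i}u_{j,2r}(A_jx)+\sum_{j>i}u_{j,r}(A_jx)+\xi R(x)+\frac{|x-y|^2}{2t}.$$

Telescoping over coordinates writes $w_{i,r}-w_{i,2r}$ as a sum of $m$ terms. The $l$-th term is a function bounded by $e$, convolved in coordinate $l$ with $\varphi_r-\varphi_{2r}$.

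Fix $l$, and let $v$ be the $l$-th column of $A_i^+$. Along a line $x+sv$, only coordinate $l$ of $A_ix$ moves, and it moves at unit speed. Write $\tau=\tau_r$, and note that $|v|^2\le L^2/d=t_r/\tau^2$. We claim that $\psi(s)=V(x+sv)$ satisfies the hypotheses of Lemma 1 for every $x$. Gaussian decay is clear. We bound the three contributions to $\psi''$ on the strip $|\mathrm{Im}\,s|\le\tau$.

- *The quadratic term* contributes $|v|^2/t\le\tau^{-2}$.
- *The regularizer.* For bounded $g$, the function $P_{1/d}g$ is entire, and $|P_{1/d}g(x+\mathrm iw)|\le e^{d|w|^2/2}\|g\|_\infty$. Here $d\tau^2|v|^2\le\rho^2\le1$. The contribution is at most $2\xi L|v|^2\lesssim\delta\tau^{-2}$.
- *The other examples.* By (5) for intervals of indices, their contribution is $\lesssim\delta\tau^{-2}$ on the real line. Now consider the wider strip $|\mathrm{Im}\,s|\le\tau\log N$. By Lemma 3(a), the imaginary part of $A_j(x+sv)$ is $\lesssim r/\sqrt d$ there, so it stays inside the tube of analyticity. On this strip the contribution is $\lesssim n\eta/(dr^2)\lesssim n\delta\tau^{-2}$. By Hadamard's three-lines theorem, on $|\mathrm{Im}\,s|\le\tau$ it is $\lesssim n^{1/\log N}\delta\tau^{-2}\lesssim\delta\tau^{-2}$.

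Thus $|\psi''|\le2\tau^{-2}$, as claimed.

On each line, move the convolution with the even function $\varphi_r-\varphi_{2r}$ onto $e^{-\psi}$, and apply Lemma 1. Integrating over parallel lines and summing over $l$ gives

$$\Big|\int(w_{i,r}-w_{i,2r})(A_ix)\,e^{-V(x)}dx\Big|\lesssim N^{-10}\int e^{-V(x)}dx.$$

Since $w_{i,r}\ge1/2$, this is the required relative bound. ∎

## B Proof of Theorems 2 and 3(a)

Apply Theorem 1 with $p=2$. Put $\hat\mu=\mu_{\xi\widehat F}$ and $\theta=\sqrt{d/\xi}$. The gradient and Hessian of $F$ are $2L$-Lipschitz. Those of $\widehat F$ therefore differ from them by at most $\kappa+2L\rho\le\kappa+\theta$. Let $\lambda_-(x)=\max\{0,-\lambda_{\min}(\nabla^2F(x))\}$.

**Lemma 5.** *For every $g\in H^1(\hat\mu)$, with integrals taken against $\hat\mu$,*

$$\int g^2|\nabla F|^2\le C(L\theta^2+\kappa^2)\int g^2+\frac C{\xi^2}\int|\nabla g|^2,$$

$$\int g^2\lambda_-\le C(L\theta^{2/3}+\kappa)\int g^2+\frac1\xi\int|\nabla g|^2.$$

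*Proof.* By density, we may assume that $g$ is smooth and compactly supported. For any $C^2$ potential $V$ and unit vector $v$, integration by parts gives

$$\int g^2\big((\partial_vV)^2-\partial_v^2V\big)e^{-V}dx=2\int g\,\partial_vV\,\partial_vg\;e^{-V}dx. \tag{10}$$

Take $V=\xi\widehat F$, sum over a basis, and use $2ab\le a^2/2+2b^2$. This gives

$$\int g^2|\nabla\widehat F|^2\le\frac2\xi\int g^2\Delta\widehat F+\frac4{\xi^2}\int|\nabla g|^2.$$

Since $\Delta\widehat F\le CLd$, the first inequality follows.

For the second, let $s=\theta^{4/3}/d$ and $V_y(x)=\xi\widehat F(x)+|x-y|^2/(2s)$. Identity (10) implies that $-\int g^2\partial_v^2V_y\,e^{-V_y}dx\le\int|\nabla g|^2e^{-V_y}dx$. If $\lambda_-(y)>0$, take $v$ to be a bottom eigenvector of $\nabla^2F(y)$. Then

$$\int g^2\Big[\xi\big(\lambda_-(x)-4L|x-y|-\kappa-\theta\big)-\frac1s\Big]e^{-V_y}dx\le\int|\nabla g|^2e^{-V_y}dx.$$

If $\lambda_-(y)=0$, the bracket is negative and the inequality still holds. Integrate over $y$. The Gaussian average of $|x-y|$ is at most $\sqrt{sd}=\theta^{2/3}$, and $1/(s\xi)=\theta^{2/3}$. ∎

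Outside $\mathcal U_\epsilon$, we have $|\nabla F|^2/\epsilon^2+\lambda_-/\sqrt\epsilon\ge1$. So if $\theta,\kappa\le c\epsilon/L^2$, Lemma 5 gives

$$\int_{\mathcal U_\epsilon^c}g^2\,d\hat\mu\le\frac1{20}\int g^2\,d\hat\mu+\frac C{\xi\sqrt\epsilon}\int|\nabla g|^2\,d\hat\mu. \tag{11}$$

**Proof of Theorem 2.** Take $\theta=\kappa=c\epsilon/(4L^2)$. Since $\xi_*\ge\sqrt{nd}$, the assumed sample size implies (3). Apply (11) at accuracy $\epsilon/4$, with $g^2=d(T_\#\nu)/d\hat\mu$. By (2) and Corollary 1, $T(\hat x)\notin\mathcal U_{\epsilon/4}$ with probability at most $1/20+Cn^{-3}$. Otherwise, $|T(\hat x)-\hat x|\le\kappa$ implies $\hat x\in\mathcal U_\epsilon$. ∎

**Proof of Theorem 3(a).** Take $\epsilon=1/L$ and $\kappa=c/L^3$. The assumed range of $\xi$ gives (3) and $\theta\le\kappa$. Let $K$ be the convex set in the definition of a single well. On $K$ we have $\nabla^2\widehat F\succeq I/(2L)$. If $g$ has mean zero on $K$, then (F2) gives

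$$\int_Kg^2\,d\hat\mu\le\frac{2L}\xi\int|\nabla g|^2\,d\hat\mu.$$

Adding (11) shows that $\hat\mu$ has Poincaré constant at most $CL/\xi$. Corollary 1 transfers this bound to $\mu_{\xi\tilde f}$. With $g^2=d\nu/d\mu_{\xi\tilde f}$, the squared total variation distance is at most $\mathrm{Var}(g)\le(CL/\xi)\,I(\nu\|\mu_{\xi\tilde f})\le n^{-2}$.

It remains to remove the smoothing. Write $\ell_i=\ell(\cdot;z_i)$. The symmetrized Kullback–Leibler divergence between $\mu_{\xi f}$ and $\mu_{\xi\tilde f}$ is at most

$$\eta\sum_{i=1}^n\int|P_{\sigma^2}\ell_i-\ell_i|\,d(\mu_{\xi f}+\mu_{\xi\tilde f}).$$

Each of the two measures has density at most $e^\eta$ with respect to its version without example $i$, and that version is independent of $z_i$. By Assumption 1, the expected divergence is at most $C\xi\sqrt L(\sigma\sqrt d)^{\alpha/2}\le n^{-4}$. Markov's and Pinsker's inequalities finish the proof. ∎

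## C Proof of Theorem 3(b)

**Construction.** Let $K$ be a large absolute constant and $k=\lceil\log K\rceil$. The constants in the statement of the theorem are chosen after $K$, while $C,c$ in this proof do not depend on $K$. Define $r$ and $u$ by

$$u=r^{\alpha/2}\sqrt{d/n}=4K^2r^2.$$

Then $u$ is comparable to $d/\xi_*$, with constants depending only on $K$.

An example consists of $a\sim N(0,I_d)$ and an independent uniform phase $\vartheta$. Let $[s]$ denote $s$ clipped to $[-K^2,K^2]$, and set

$$A_z=a^\top,\qquad\Lambda_z(s)=\tfrac12+\tfrac12r^{\alpha/2}\cos([s/r]+\vartheta),\qquad R_0(x)=\sqrt{1+|x|^2}.$$

Then $G\equiv1/2$. The function $R$ is radial and convex, with $cI\preceq\nabla^2R\preceq I$ on the unit ball, so $F$ has a single well. Each superlevel set of $\Lambda_z$ is a union of $O(K^2)$ intervals, so the pseudo-dimension is $O_K(d)$. The variance condition follows from $r^\alpha\min(1,h^2/r^2)\le h^\alpha$. Both assumptions thus hold with a constant $L$.

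Let $\chi_w=\cos([\langle a,w\rangle]+\vartheta)$, $S(w)=\sum_i\chi_w(z_i)$ and $\Theta=\sqrt{nd}$. Then

$$f(x)=R(x)+\frac12+\frac u{2\Theta}S(x/r).$$

We work in the ball $|w|\le2K$, where

$$\big|\mathbb E\chi_w\chi_{w'}-\tfrac12e^{-|w-w'|^2/2}\big|\le4e^{-K^2/8}. \tag{12}$$

Each of the next three properties holds with probability at least $0.98$.

**Small oscillation.** The increments of $S$ are sub-Gaussian with parameter $C\sqrt n|w-w'|$. By Dudley's bound [20], the expected supremum of $|S(w)-S(w')|$ over $|w-w'|\le1/k$ is at most $C\Theta/\sqrt k$. By Markov's inequality, this supremum is at most $\Theta$.

**Two deep points.** In each ball of radius $K/2$ centered at $\pm Ke_1$, choose $\lceil(K/4)^d\rceil$ points at mutual distance at least $2$. By (12) and Hoeffding's inequality, the vectors $(\chi_w(z_i))_{i\le n}$ are at mutual distance at least $\sqrt n/2$.

Multiplying the summands by independent random signs does not change the law of $S$. The Sudakov minoration for random signs [20] states that, for $M$ vectors in $[-1,1]^n$ at mutual distance at least $h$, the expected maximum of the signed sums is at least $c\min(h\sqrt{\log M},h^2)$. Together with McDiarmid's inequality, it gives points $w_+$ and $w_-$ in the two balls with

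$$S(w_\pm)\le-c\Theta\sqrt k.$$

**A high shell.** We use a first-moment argument over tuples, as in proofs of overlap gaps [21]. Take a maximal $1/k$-separated subset of the ball. Consider its $k$-tuples whose mutual distances lie in $[k-2,3k^2]$. There are at most $(CKk)^d(Ck^3)^{kd}\le e^{Ckd\log k}$ of them. For each one, (12) shows that $\sum_j\chi_{w_j}$ has variance at most $k$. Bernstein's inequality and a union bound give

$$\Big|\sum_{j=1}^kS(w_j)\Big|\le Ck\Theta\sqrt{\log k}$$

for all these tuples.

Now consider the $k$ shells $jk\le|w-w_+|\le jk+1$, for $1\le j\le k$. On at least one of them, $S\ge-C'\Theta\sqrt{\log k}$ everywhere. Otherwise, we could choose a violating point in each shell and round to the net, contradicting the last display. Since $k^2+1<K/2$, this shell separates $w_+$ from $w_-$.

**The bottleneck.** On $|x|\le2Kr$, the regularizer varies by at most $u$. Also $\|\tilde f-f\|_\infty\le r^{\alpha/2-1}\sigma n^{-1}\sum_i|a_i|$, which is at most $u$ with probability at least $0.99$. For large $K$, it follows that $\tilde f$ on the rescaled shell exceeds $\tilde f$ on the balls of radius $r/k$ around $rw_\pm$ by at least $u$. Each of these balls therefore has at least $e^{\xi u}(Kk)^{-d}$ times the mass of the shell.

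Let $g$ equal one in the region enclosed by the shell and zero beyond it, with linear radial interpolation. Its gradient has norm $1/r$ on the shell and vanishes elsewhere. Its variance is at least half the smaller of the two ball masses. Hence

$$C_P\ge\tfrac12r^2e^{\xi u}(Kk)^{-d}.$$

This exceeds $e^d/n$ once $\xi/\xi_*$ is a large enough constant. ∎

## D Proof of Theorem 4

The variable $b$ has a bounded density and is independent of $a$. So changing $(x,s)$ to $(x',s')$ changes the prediction with probability at most $|x-x'|+|s-s'|$. Assumptions 1 and 2 thus hold with $m=p=\alpha=1$ and an absolute constant $L$. In particular, $\xi_*=n$. The same observation bounds the excess error by $|\hat x-x^*|$.

**Growth along rays.** Write $G=G(\cdot,0)$ and $u(x)=|x-x^*|$. As $x$ moves away from $x^*$ along a ray, every prediction that changes goes from agreeing with the target to disagreeing with it. Each such change raises the conditional risk by at least $q$. Let $\phi_0$ be the standard normal density. For almost every $x$,

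$$\langle\nabla G(x),x-x^*\rangle\ge q\,\mathbb E\big[\phi_0(\langle a,x\rangle)\,|\langle a,x-x^*\rangle|\big]\ge\frac{q\,u(x)}{\pi(1+|x|^2)}.$$

For the last step, note that the weight $\phi_0(\langle a,x\rangle)$ has mean $(2\pi(1+|x|^2))^{-1/2}$. Under this weight, $a$ is a centered Gaussian with covariance at least $I/(1+|x|^2)$.

The regularizer is convex, and $|\nabla R(x^*)|\le\mathbb P(|Z|\ge2\sqrt d)\le e^{-d/2}$. So $\langle\nabla R(x),x-x^*\rangle\ge-e^{-d/2}u(x)$ everywhere. Our hypotheses make $e^{-d/2}$ negligible compared with $\gamma$. For $|x|\ge CD$, convexity also gives $\langle\nabla R(x),x-x^*\rangle\ge R(x)-R(x^*)\ge u(x)/2$. Hence, for an absolute constant $c_1\in(0,1/2]$ and almost every $x$,

$$\langle\nabla F(x),x-x^*\rangle\ge2c_1\gamma\,u(x).$$

**Transfer.** Apply Theorem 1 with $\kappa=c_1\gamma$ and $\xi=C_1d/(\gamma\epsilon)$. The assumed sample size implies (3). Average the last inequality over the points $x+\sqrt{t_*}Z$. Using the convexity of $u$, the bound $|\nabla F|\le C$, assertion 3 and $\rho\le d/\xi$, we obtain

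$$\langle\nabla\widehat F(x),x-x^*\rangle\ge c_1\gamma\,u(x)-Cd/\xi.$$

**The vector field.** Let $\phi(x)=(x-x^*)/\sqrt{\epsilon^2+u^2}$. Then $|\phi|\le1$ and $\mathrm{div}\,\phi\le d/\epsilon$. Let $\hat\nu=T_\#\nu$. Integration by parts, (2) and Corollary 1 give

$$\int\big(\xi\langle\phi,\nabla\widehat F\rangle-\mathrm{div}\,\phi\big)\,d\hat\nu\le\sqrt{I(\hat\nu\|\mu_{\xi\widehat F})}\le1.$$

Therefore

$$\int\frac u{\sqrt{\epsilon^2+u^2}}\,d\hat\nu\le\frac{Cd}{\xi\gamma\epsilon}=\frac C{C_1}.$$

For large $C_1$, Markov's inequality gives $|T(\hat x)-x^*|\le\epsilon/2$ with probability at least $0.95$. Finally, $|T(\hat x)-\hat x|\le\kappa\rho\le\epsilon/2$. ∎
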